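# Exact growth of the iterates of online pairwise learning with radial kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Refined error bounds for the Online Pairwise lEaRning Algorithm (OPERA) rest on the near boundedness of its iterates in a reproducing kernel Hilbert space (RKHS), which is derived from the existence of a risk minimizer. We ask when the iterates are really bounded for a radial kernel, and how fast they grow otherwise. If the logarithmic integral of the spectral density diverges, they are unbounded for every non-constant regression function. We determine the almost sure growth, with its constant, for a natural class of targets. After $T$ iterations with inputs in $\mathbb R^d$, the squared norm is asymptotic to an explicit multiple of $(\log T/\log\log T)^{d/2}$ for the Gaussian kernel and of $(\log\log T)^d$ for every inverse multiquadric kernel. The known learning rate survives up to logarithms, and its exponent cannot be improved for any non-constant target.

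**Keywords:** Pairwise learning, Online learning, Reproducing kernel Hilbert space, Quasi-analytic functions

## 1. Introduction

In regression one estimates a function $f_\rho$ of a single input from examples $z_t=(x_t,y_t)$. Kernel methods search for the estimate in an RKHS, and their analysis often assumes that this space contains a minimizer of the risk. For a universal kernel the assumption holds for a dense set of targets.

Pairwise learning, which includes ranking, metric learning and AUC maximization, estimates a function of two inputs. With the least squares loss the target is the difference $f_\rho(x)-f_\rho(x')$. Differences form a thin subspace of the functions of two variables, so universality no longer guarantees that the assumption can be met.

Online algorithms process the pairs as the examples arrive [1,9,20]. Ying and Zhou [22] introduced OPERA, which uses neither projection nor regularization, and obtained rates close to $O(T^{-1/3})$. Chen and Lei [2] reached rates close to $O(T^{-1/2})$. Their key step shows that, *if a minimizer exists in the RKHS*, the iterates are bounded up to logarithmic factors.

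This paper determines what the iterates do for the usual radial kernels. For the Gaussian and inverse multiquadric kernels, a minimizer exists only when the target is zero. The iterates then diverge at a logarithmic speed, with a constant that depends neither on the noise nor on the input density. The reason is that a function in such an RKHS which is close to a difference on the data must stay close to a difference up to a large distance $r$. Its squared norm is therefore at least proportional to $r^d$. Our analysis identifies $r$ by matching an estimate on the propagation of smallness with a construction of cutoff functions.

## 2. Main results

Let $\mathcal X\subset\mathbb R^d$ be compact. The examples $z_t$ are drawn independently from a measure $\rho$ on $\mathcal X\times[-M,M]$ with marginal $\rho_{\mathcal X}$. Let $K$ be a Mercer kernel on $\mathcal X^2$ with RKHS $\mathcal H_K$, and put $\kappa^2=\sup_uK(u,u)$. OPERA is given by $f_1=f_2=0$ and

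$$f_{t+1}=f_t-\frac{\gamma_t}{t-1}\sum_{j=1}^{t-1}\big(f_t(x_t,x_j)-y_t+y_j\big)K_{(x_t,x_j)},\qquad t\ge2.\tag{2.1}$$

As in [2], we take $\gamma_t=t^{-\theta}/\mu$ with $\theta\in(\frac12,1)$ and $\mu\ge\kappa^2$. Write $S_T=\sum_{t=2}^{T-1}\gamma_t\asymp T^{1-\theta}$.

Let $f_\rho(x)=\mathbb E[y|x]$ and $\widetilde f_\rho(x,x')=f_\rho(x)-f_\rho(x')$. The generalization error $\mathcal E(f)=\mathbb E(f(x,x')-y+y')^2$ satisfies $\mathcal E(f)-\mathcal E(\widetilde f_\rho)=\|f-\widetilde f_\rho\|_\rho^2$, where $\|\cdot\|_\rho$ is the norm of $L^2_\rho=L^2(\rho_{\mathcal X}\times\rho_{\mathcal X})$. We denote the integral operator of $K$ by $L_K$. Statements about $f_\rho$ are understood $\rho_{\mathcal X}$-almost everywhere.

**Assumption A.** The measure $\rho_{\mathcal X}$ dominates a positive multiple of Lebesgue measure on some ball. The kernel is

$$K(u,u')=(2\pi)^{-2d}\int_{\mathbb R^{2d}}e^{i\xi\cdot(u-u')}w(|\xi|)\,d\xi,$$

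where $w:(0,\infty)\to(0,\infty)$ is continuous and non-increasing, the integral converges absolutely, and $w(v)=O(v^{-p})$ at infinity for some $p>2d$.

The Gaussian, inverse multiquadric and Matérn kernels are of this form. Define

$$q(v)=\log\frac1{w(v)},\qquad J(v)=\frac1\pi\int_1^v\frac{q(\tau)}{\tau^2}\,d\tau .$$

Our first theorem, proved in Section 4.2, shows that $J$ decides whether bounded iterates are possible.

**Theorem 1.** *Let Assumption A hold.*

*(a) If $J(\infty)<\infty$ and $f_\rho$ is a polynomial, then $f_T$ converges in $\mathcal H_K$ almost surely.*

*(b) If $J(\infty)=\infty$ and $f_\rho$ is not constant, then $\mathcal E$ has no minimizer in $\mathcal H_K$, and $\|f_T\|_K\to\infty$ almost surely.*

We find the speed of divergence for two types of kernel, each with its own radius $r(s)$.

- **Type G.** Here $K(u,u')=e^{-|u-u'|^2/(2\sigma^2)}$, and $r(s)=\sigma\sqrt{\log s/\log\log s}$.
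- **Type L.** Here $J(\infty)=\infty$, and $q$ is nearly linear in the sense that, as $v\to\infty$,
$$\frac{q(\lambda v)}{q(v)}\to\lambda\quad(\lambda>0),\qquad \sup_{\tau\ge1}\,[q(\tau+v)-q(\tau)]\le(1+o(1))\,q(v).\tag{2.2}$$
We set $r(s)=J(\log s)$.

Let $V(s)$ be the volume of the ball of radius $r(s)$ in $\mathbb R^d$. With $\widehat g(\omega)=\int g(x)e^{-i\omega\cdot x}dx$, let $\mathcal G$ be the space of real $g\in L^2(\mathbb R^d)$ such that

$$\|g\|_w^2:=(2\pi)^{-d}\int_{\mathbb R^d}\frac{|\widehat g(\omega)|^2}{w(|\omega|)}\,d\omega<\infty .$$

Its elements are bounded and continuous. If $w$ is bounded, $\mathcal G$ is the RKHS on $\mathbb R^d$ with spectral density $w(|\omega|)$. Our main result is proved in Section 4.5.

**Theorem 2.** *Let Assumption A hold with $K$ of type G or L.*

*(a) If $f_\rho=g+c$ with $g\in\mathcal G$ and $c\in\mathbb R$, then almost surely*

$$\lim_{T\to\infty}\frac{\|f_T\|_K^2}{V(S_T)}=2\|g\|_w^2 .$$

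*(b) If $w$ is bounded and $f_\rho$ has no such representation, then the upper limit of this ratio is infinite almost surely.*

For the Gaussian kernel, let $\|g\|_\sigma$ be the norm in the Gaussian RKHS of width $\sigma$ on $\mathbb R^d$. For $g\ne0$, part (a) reads

$$\|f_T\|_K^2\sim\frac{2\|g\|_\sigma^2}{\Gamma(\frac d2+1)}\left(\frac{(1-\theta)\log T}{2\log\log T}\right)^{d/2}.$$

For the inverse multiquadric $(1+|u-u'|^2/\sigma^2)^{-b}$ with $b>0$, the density $w(v)$ is a multiple of $v^{b-d}\mathsf K_{b-d}(\sigma v)$, where $\mathsf K$ is the modified Bessel function. Hence $q'\to\sigma$, the kernel is of type L, and

$$\|f_T\|_K^2\sim\frac{2\|g\|_w^2}{\Gamma(\frac d2+1)}\left(\frac{\sigma\log\log T}{\sqrt\pi}\right)^{d}.$$

This expression does not involve the step sizes. Type L also contains non-analytic kernels. For example, $q(v)=v/\log(e+v)$ gives $r(S_T)\sim\pi^{-1}\log\log\log T$.

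The growth of the iterates has the following consequences for the error.

**Theorem 3.** *In the setting of Theorem 1(b), almost surely*

$$\limsup_{T\to\infty}\,T^{1-\theta}(\log T)^2\big(\mathcal E(f_T)-\mathcal E(\widetilde f_\rho)\big)=\infty .$$

*In the setting of Theorem 2(a), almost surely*

$$\mathcal E(f_T)-\mathcal E(\widetilde f_\rho)=O\big(T^{\theta-1}V(S_T)\log T\big),\qquad \frac1{V(S_T)}\sum_{t=2}^{T-1}\gamma_t\big(\mathcal E(f_t)-\mathcal E(\widetilde f_\rho)\big)\to\|g\|_w^2 .$$

The proofs rest on two propositions. The first, proved in Section 4.1, compares OPERA with the deterministic iteration $\bar f_2=0$, $\bar f_{t+1}=\bar f_t-\gamma_tL_K(\bar f_t-\widetilde f_\rho)$. It needs neither Assumption A nor a minimizer.

**Proposition 4.** *For every Mercer kernel, $e_t=f_t-\bar f_t$ satisfies, almost surely,*

$$\|e_t\|_K\to0,\qquad\sum_t\gamma_t\|e_t\|_\rho^2<\infty,\qquad\|e_t\|_\rho^2=O\big((1+\|\bar f_t\|_K^2)\,t^{\theta-1}\log t\big).$$

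*If $\mathcal E$ has a minimizer in $\mathcal H_K$, then $f_t$ converges in $\mathcal H_K$ almost surely. Otherwise $\|f_t\|_K\to\infty$ almost surely.*

The second, proved in Section 4.4, gives the exact cost of approximating a difference. Put

$$D(s)=\min_{f\in\mathcal H_K}\big\{\|f\|_K^2+s\|f-\widetilde f_\rho\|_\rho^2\big\}.$$

**Proposition 5.** *As $s\to\infty$, the ratio $D(s)/V(s)$ tends to $2\|g\|_w^2$ in the setting of Theorem 2(a), and to infinity in that of Theorem 2(b).*

## 3. Related work and discussion

For the kernels in Theorem 1(b), the standing hypothesis of [2] holds only when $f_\rho$ is constant. The same is true of every source condition $\widetilde f_\rho\in L_K^\beta(L^2_\rho)$ with $\beta\ge\frac12$. The general bound of [22] still applies, but it is never better than $T^{-1/3}$. Theorem 3 recovers every exponent below $\frac12$ for $f_\rho\in\mathcal G+\mathbb R$, and shows that no non-constant target gives an exponent above $1-\theta$. In pointwise learning with the Gaussian kernel, by contrast, regular targets give exponents close to $\frac23$ in expectation [6].

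The hypothesis of [2] can be met for Matérn kernels and for the difference kernels of [22]. There Proposition 4 strengthens boundedness up to logarithms to almost sure convergence. Its proof uses the splitting into conditional means and martingale differences from [22]. For pointwise learning, related boundedness results appear in [11], and [5] proves divergence of the mean iterate when no minimizer exists.

The Gaussian RKHS contains no nonzero constant or polynomial [13,17], and this extends to other analytic or moment-determinate kernels [3,10]. Theorem 1 is a statement of the same kind for differences. It follows from Proposition 4 and classical ideas of Levinson [12] and Ingham [8]. The closest quantitative results known to us concern norms of one-dimensional interpolants of constants and monomials, notably for the Gaussian kernel [3,21].

Theorem 2 and Proposition 5 are the main contributions, and several of their tools are borrowed. Truncated logarithmic integrals occur in Hirschman's work on quasi-analytic classes [7]. The loss of accuracy along a strip is discussed in [18]. The factors in Lemma 8 are the Dolph–Chebyshev windows [4,19].

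Theorem 2 does not cover every kernel with $J(\infty)=\infty$. In particular, the case $q(v)=v^\alpha$ with $1<\alpha<2$ is not treated. The laws are asymptotic, and we give no rate of approach to the limits.

## 4. Proofs

Constants $C,c>0$ may change from line to line and do not depend on $t$, $T$ or $s$. Let $(\lambda_j,\psi_j)$ be the positive eigenvalues and orthonormal eigenfunctions of $L_K$. Put $\alpha_j=\langle\widetilde f_\rho,\psi_j\rangle_\rho$ and $p_t(\lambda)=\prod_{k=2}^{t-1}(1-\gamma_k\lambda)$. Then

$$\bar f_t=\sum_j(1-p_t(\lambda_j))\alpha_j\psi_j,\qquad\|\bar f_t\|_K^2=\sum_j(1-p_t(\lambda_j))^2\frac{\alpha_j^2}{\lambda_j}.\tag{4.1}$$

Since $p_t(\lambda_j)$ decreases from $1$ to $0$, the norm $\|\bar f_t\|_K$ is non-decreasing and $\mathcal E(\bar f_t)\le\mathcal E(0)\le4M^2$.

### 4.1. Comparison with the deterministic iteration

We use two standard results.

- *Robbins–Siegmund [16].* Suppose that nonnegative adapted sequences satisfy $\mathbb E[X_{t+1}|\mathcal F_t]\le(1+\beta_t)X_t+\beta_t'-\zeta_t$, with $\sum(\beta_t+\beta'_t)<\infty$ almost surely. Then almost surely $X_t$ converges and $\sum\zeta_t<\infty$.
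- *Pinelis [14, Theorem 3.5].* Martingale differences $d_k$ in a Hilbert space with $\|d_k\|\le c_k$ satisfy $\mathbb P(\|\sum d_k\|\ge x)\le2\exp(-x^2/(2\sum c_k^2))$.

**Proof of Proposition 4.** In this proof $\|\cdot\|$ is the $\mathcal H_K$ norm, or the Hilbert–Schmidt norm for operators. Let $\mathbb E_t$ denote expectation given $z_1,\dots,z_{t-1}$. Put

$$\widehat L_t=\frac1{t-1}\sum_{j<t}K_{(x_t,x_j)}\otimes K_{(x_t,x_j)},\qquad A_t=L_K-\widehat L_t,$$

$$\xi_t=\frac1{t-1}\sum_{j<t}\big(y_t-y_j-\bar f_t(x_t,x_j)\big)K_{(x_t,x_j)}-L_K(\widetilde f_\rho-\bar f_t).$$

With $u_t=A_te_t+\xi_t$, equation (2.1) gives

$$e_{t+1}=(I-\gamma_t\widehat L_t)e_t+\gamma_t\xi_t=(I-\gamma_tL_K)e_t+\gamma_tu_t.\tag{4.2}$$

Both $A_t$ and $\xi_t$ are averages of centered functions of $(z_t,z_j)$. The summands of $A_t$ are bounded by $2\kappa^2$. Those of $\xi_t$ have second moment at most $\kappa^2\mathcal E(\bar f_t)\le4\kappa^2M^2$. The conditional means are averages of $t-1$ independent centered variables, so

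$$\mathbb E\|\mathbb E_tA_t\|^2+\mathbb E\|\mathbb E_t\xi_t\|^2\le C/t .$$

As $I-\gamma_t\widehat L_t$ is a contraction,

$$\|e_{t+1}\|^2\le\|e_t\|^2+2\gamma_t\langle e_t,\xi_t\rangle+2\gamma_t^2\kappa^2\|e_t\|\|\xi_t\|+\gamma_t^2\|\xi_t\|^2 .$$

By Cauchy–Schwarz, $1+\mathbb E\|e_t\|^2$ grows in one step by a factor of at most $1+C(\gamma_tt^{-1/2}+\gamma_t^2)$. It is therefore bounded, since $\theta>\frac12$. Writing $b_t=\mathbb E_tu_t$, we obtain $\mathbb E\|u_t\|^2\le C$ and $\mathbb E\|b_t\|\le Ct^{-1/2}$.

The second form of (4.2) gives

$$\mathbb E_t\|e_{t+1}\|^2\le(1+\gamma_t\|b_t\|)\|e_t\|^2+\gamma_t\|b_t\|+\gamma_t^2\mathbb E_t\|u_t\|^2-\gamma_t\|e_t\|_\rho^2 .$$

By Robbins–Siegmund, $\|e_t\|$ converges and $\sum\gamma_t\|e_t\|_\rho^2<\infty$.

To identify the limit, write $e_{t+1}=\sum_{k=2}^t\gamma_k\Pi_k^tu_k$ with $\Pi_k^t=\prod_{l=k+1}^t(I-\gamma_lL_K)$. Then

$$\mathbb E\|e_{t+1}\|\le\sum_k\gamma_k\mathbb E\|\Pi_k^tb_k\|+\Big(\sum_k\gamma_k^2\,\mathbb E\|\Pi_k^t(u_k-b_k)\|^2\Big)^{1/2}.$$

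Functions in $\ker L_K\subset\mathcal H_K$ vanish on the support of $\rho_{\mathcal X}\times\rho_{\mathcal X}$. Hence $u_k$ and $b_k$ lie in $(\ker L_K)^\perp$, where $\Pi_k^t\to0$ strongly as $t\to\infty$. Dominated convergence gives $\mathbb E\|e_t\|\to0$, so the almost sure limit is zero.

For the third estimate, the operator norm of $L_K^{1/2}\Pi_k^t$ is at most $Cc_{k,t}$, where $c_{k,t}=(1+(t-k)\gamma_t)^{-1/2}$. Splitting the sums at $k=t/2$ gives

$$\sum_k\gamma_k^2c_{k,t}^2+\Big(\sum_k\gamma_kk^{-1/2}c_{k,t}\Big)^2\le C(t^{\theta-1}+\gamma_t\log t)\le Ct^{\theta-1}.\tag{4.3}$$

Let $R_t=1+\|\bar f_t\|$. The summands of $\xi_k$ are bounded by $CR_k$. Pinelis' inequality, the Borel–Cantelli lemma and the boundedness of $e_k$ give $\|b_k\|=O(R_k\sqrt{\log k/k})$ almost surely.

For a fixed integer $N$, the martingale differences $\gamma_kL_K^{1/2}\Pi_k^t(u_k-b_k)\mathbf 1_{\{\|e_k\|\le N\}}$, $k\le t$, are bounded by $C_NR_t\gamma_kc_{k,t}$. The same two tools and (4.3) bound their sum by $O(R_t\sqrt{t^{\theta-1}\log t})$. Almost surely all the indicators equal one for some $N$. Adding the contribution of the $b_k$, again by (4.3), proves the third estimate.

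Finally, a minimizer exists exactly when $\sum\alpha_j^2/\lambda_j<\infty$. By (4.1), $\bar f_t$ converges in $\mathcal H_K$ in that case, and $\|\bar f_t\|\to\infty$ otherwise. ∎

### 4.2. Bounded and unbounded iterates

Assumption A is in force from now on. Let $B_r$ be the centered ball of radius $r$ in $\mathbb R^d$. After a translation, $\rho_{\mathcal X}$ dominates a multiple of Lebesgue measure on $B_{2\delta}$, and $\mathcal X\subset B_R$.

Let $\mathcal H$ be the RKHS of $K$ on $\mathbb R^{2d}$, with

$$\|F\|_K^2=(2\pi)^{-2d}\int\frac{|\widehat F(\xi)|^2}{w(|\xi|)}\,d\xi,\qquad\xi=(\omega,\omega').$$

The space $\mathcal H_K$ consists of the restrictions of these functions, normed by the smallest extension. Since $w>0$, the operator $L_K$ is injective on $L^2_\rho$, so the $\psi_j$ form a basis of $L^2_\rho$. We use the mixed differences

$$\Delta_{h,h'}F(x,x')=F(x+h,x'+h')-F(x+h,x')-F(x,x'+h')+F(x,x').$$

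For $|h|,|h'|\le\delta$, they annihilate $\widetilde f_\rho$ almost everywhere on $B_\delta^2$.

**Lemma 6.** *Suppose that $J(\infty)=\infty$ and $n\in\{d,2d\}$. Let $H\in L^1(\mathbb R^n)$ satisfy $\int|H(\xi)|^2/w(|\xi|)\,d\xi<\infty$. If the Fourier transform of $H$ vanishes near the origin, then $H=0$.*

**Proof.** Levinson's theorem ([12]; see [15, Section 4.2]) states that a finite complex measure $\nu$ on $\mathbb R$ is zero if $\widehat\nu$ vanishes on an interval and $\int_1^\infty v^{-2}\log|\nu|((v,\infty))\,dv=-\infty$.

For small $c>0$ we have $\int_{|\xi|>1}w^{1-2c}<\infty$. By Cauchy–Schwarz and monotonicity, $\int_{|\xi|>v}|H|\le Cw(v)^c$ for $v\ge1$. Thus Levinson's theorem applies to the image of $H\,d\xi$ under $\xi\mapsto\xi\cdot e$, for each unit vector $e$. Hence $\widehat H$ vanishes on every line through the origin. ∎

**Proof of Theorem 1.** As $\mathcal H_K$ is dense in $L^2_\rho$, a minimizer exists exactly when some $F\in\mathcal H$ equals $\widetilde f_\rho$ in $L^2_\rho$. By Proposition 4, it suffices to decide whether there is such an $F$.

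(a) Let $n_j=\lceil\max\{q(2^{j+1}),0\}\rceil$ for $j\ge0$, so that $\sum n_j2^{-j}<\infty$. For each $j$, take $n_j$ independent vectors uniform on the centered cube in $\mathbb R^{2d}$ of half-side $e\sqrt{2d}\,2^{-j}$. The law $\eta$ of the sum of all these vectors has compact support. It satisfies $|\widehat\eta(\xi)|\le e^{-n_j}\le w(|\xi|)$ for $2^j\le|\xi|<2^{j+1}$.

Convolution with $\eta$ preserves the leading part of a polynomial, so $\eta*P=\widetilde f_\rho$ for some polynomial $P$. For a large ball $\Omega$, the function $F=\eta*(P\mathbf 1_\Omega)$ equals $\widetilde f_\rho$ on $\mathcal X^2$. It belongs to $\mathcal H$ because $|\widehat F|\le C|\widehat\eta|$.

(b) Suppose that $F$ exists, and fix nonzero $h,h'\in B_\delta$. Then $\Delta_{h,h'}F$ vanishes on $B_\delta^2$. Lemma 6 gives $(e^{ih\cdot\omega}-1)(e^{ih'\cdot\omega'}-1)\widehat F=0$. Hence $F=0$ and $f_\rho$ is constant. ∎

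### 4.3. Propagation of smallness and cutoff functions

In Sections 4.3 and 4.4 the kernel is of type G or L, and $r=r(s)$, $V=V(s)$. In both cases $V$ eventually increases to infinity, $V(2s)\sim V(s)$, and $V(s)=O((\log s)^{d/2})$.

For type G we rescale so that $\sigma=1$. The functions $e^{-|u|^2/2}u^\beta/\sqrt{\beta!}$, indexed by multi-indices $\beta$, then form an orthonormal basis of the Gaussian RKHS in any dimension [17].

For type L, (2.2) implies $v^{2/3}\le q(v)\le Cv$ for large $v$. By monotonicity, the first limit in (2.2) is locally uniform in $\lambda$.

**Lemma 7.** *Fix $\varepsilon\in(0,1)$. For all large $s$, every $F\in\mathcal H$ with $\|F\|_K\le1$ and $\int_{B_\delta^2}F^2\le1/s$ satisfies*

$$|F(u)|\le e^{-\sqrt r}\qquad\text{for }|u|\le(1-\varepsilon)r .$$

**Proof.** *Type G.* Write $F=e^{-|u|^2/2}\sum_jP_j$, with $P_j$ homogeneous of degree $j$. The orthonormal basis and Cauchy–Schwarz give, for every $l$,

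$$\sum_{j>l}|P_j(u)|\le\Big(\sum_{j>l}\frac{|u|^{2j}}{j!}\Big)^{1/2}.\tag{4.4}$$

Let $n=\lceil r^2\rceil$. Then $n!$ and $n^n$ are $s^{1+o(1)}$, while $C^n=s^{o(1)}$. By (4.4), the polynomial $\sum_{j\le n}P_j$ has norm at most $s^{-1/2+o(1)}$ in $L^2(B_\delta^2)$. The sum of the absolute values of its coefficients is at most $C^n$ times this norm, as one sees by expanding in products of Legendre polynomials on a cube.

Now let $|u|\le(1-\varepsilon)r$ and $l=\lfloor(1-\varepsilon)n\rfloor$. The terms with $j\le l$ contribute at most $s^{-1/2+o(1)}n^{l/2}=s^{-\varepsilon/2+o(1)}$ to $|F(u)|$. By (4.4), the others contribute at most $\mathbb P(\mathrm{Poisson}(|u|^2)>l)^{1/2}\le e^{-cn}$. This proves the claim.

*Type L.* We first record an estimate in a strip. Let $\psi$ be holomorphic and bounded by $1$ for $|\operatorname{Im}z|<a$, and suppose that $|\psi|\le e^{-N}$ on $[-\delta'a,0]$. Then

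$$|\psi(x)|\le\exp\big(-c_0Ne^{-\pi x/(2a)}\big),\qquad x\ge0,\tag{4.5}$$

where $c_0\in(0,1)$ depends only on $\delta'$. To see this, map the strip to the unit disc by $\zeta=\tanh(\pi z/(4a))$. The two-constants theorem gives $|\psi|\le e^{-c_0N}$ for $|\zeta|\le\frac12$. The three-circles theorem then gives $|\psi|\le e^{-c_0N(1-|\zeta|)}$, and $1-\zeta\ge e^{-\pi x/(2a)}$ at $z=x$.

We apply (4.5) at a decreasing sequence of frequencies. Let $Q=\frac12(1-\frac\varepsilon2)\max\{q,0\}$. By Cauchy–Schwarz, $\int|\widehat F(\xi)|e^{Q(|\xi|)}d\xi\le C$. In particular $F$ is $C$-Lipschitz, so the hypothesis gives $|F(u)|\le s^{-c}$ for $|u|\le\delta/2$ and large $s$.

Fix a unit vector $e$ and put $\varphi(x)=F(xe)$. Let $\varphi_v$ be the entire function obtained by keeping only $|\xi|\le v$ in the Fourier integral of $F$. On the real line, $|\varphi-\varphi_v|\le Ce^{-Q(v)}$. In the strip of half-width $a_v=Q(v)/v$,

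$$|\varphi_v|\le C\exp\sup_{0<\tau\le v}\big(a_v\tau-Q(\tau)\big)=e^{o(Q(v))},$$

because $Q(\lambda v)/Q(v)\to\lambda$ uniformly on $(0,1]$. The $a_v$ are bounded for $v\ge1$, so we may fix $\delta'$ with $\delta'a_v\le\delta/2$.

Fix $A>2/c_0$, and suppose that $|\varphi|\le e^{-Q(v)}$ on $[-\delta/2,x_0]$ for some $x_0\ge0$. Apply (4.5) to $\varphi_v(x_0+\cdot)$ divided by a suitable factor $e^{o(Q(v))}$. For $v$ above a threshold independent of $F$, $e$ and $x_0$, this gives

$$|\varphi(x)|\le e^{o(Q(v))-2Q(v)/A}+Ce^{-Q(v)}\le e^{-Q(v/A)}\quad\text{for }-\frac\delta2\le x\le x_0+\frac{2a_v}\pi\log\frac{c_0A}2 .$$

Thus replacing $v$ by $v/A$ extends the interval. By (2.2), the length gained is

$$(1+o(1))\Big(1-\frac\varepsilon2\Big)\frac{\log(c_0A/2)}{\log A}\,\big(J(v)-J(v/A)\big).$$

Start with $x_0=0$ and $v=c_1\log s$, where $c_1$ is so small that $Q(v)\le c\log s$. Repeat the step until $v$ first falls below $r$. The increments of $J$ add up to $J(c_1\log s)-O(\log r)=(1+o(1))r$. If $A$ was chosen large enough, the total length exceeds $(1-\varepsilon)r$. On the final interval, $|\varphi|\le e^{-Q(r/A)}\le e^{-\sqrt r}$. ∎

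The next lemma shows that the radius $r$ is sharp. Define the non-decreasing function

$$m(v)=\sup_{\tau>0}\frac{w(\max\{\tau,1\})}{w(\sqrt{\tau^2+v^2})}.$$

For type G, $m(v)\le e^{v^2/2}$. For type L, (2.2) gives $\log m(v)\le(1+o(1))q(v)$.

**Lemma 8.** *For every $\varepsilon>0$ there are real continuous functions $\chi_s\in L^2(\mathbb R^d)$ such that, as $s\to\infty$,*

1. $s\sup_{\mathcal X}|1-\chi_s|^2\to0$;
2. $\limsup\|\chi_s\|_2^2/V\le1+\varepsilon$;
3. $\int_{|\omega|>\eta}|\widehat\chi_s(\omega)|^2m(|\omega|)\,d\omega=o(V)$ *for every $\eta>0$.*

**Proof.** It suffices to obtain $1+O(\varepsilon)$ in property 2, for $\varepsilon<\frac12$.

*Type G.* Let $n=\lceil(1+\varepsilon)r^2/2\rceil$ and

$$\chi_s(x)=e^{-|x|^2/2}\sum_{j\le n}\frac{(|x|^2/2)^j}{j!}=\mathbb P\big(\mathrm{Poisson}(|x|^2/2)\le n\big).$$

On $\mathcal X$ we have $|1-\chi_s|^2\le C^n/(n!)^2=s^{-1-\varepsilon+o(1)}$, which gives property 1. The squared Gaussian RKHS norm of $\chi_s$ is

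$$\sum_{|\beta|\le n}\frac{(2\beta)!}{4^{|\beta|}(\beta!)^2}=\binom{n+d/2}{n},$$

since both sides are the coefficient of $z^n$ in $(1-z)^{-1-d/2}$. Consequently

$$(2\pi)^{-d}\int|\widehat\chi_s|^2e^{|\omega|^2/2}d\omega=(2\pi)^{d/2}\binom{n+d/2}n\sim|B_{\sqrt{2n}}|,$$

which gives property 2. Chebyshev's inequality for the Poisson law shows that $\|\chi_s\|_2^2\ge(1-o(1))|B_{\sqrt{2n}}|$. Subtracting, we find $\int|\widehat\chi_s|^2(e^{|\omega|^2/2}-1)\,d\omega=o(V)$. This gives property 3.

*Type L.* For $a,b>0$, consider the even entire function

$$\phi_{a,b}(v)=\frac{\cos(a\sqrt{v^2-b^2})}{\cosh(ab)}.$$

It has exponential type $a$ and equals $1$ at zero. For $v>0$,

$$|\phi_{a,b}(v)|\le\min\{1,\,2e^{-ab\Psi(b/v)}\},\qquad\Psi(x)=1-\sqrt{(1-x^{-2})_+}.\tag{4.6}$$

The function $\Psi$ is non-increasing, and $\int_0^X\Psi=X-\sqrt{X^2-1}+\operatorname{arcsec}X\to\pi/2$. Put $c_2=(1+2\varepsilon)/\pi$, and fix $A$ so large that $2c_2\int_{2/A}^A\Psi>1+\varepsilon$.

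Choose $U$ with $q(U)=2\log s$. Set $b_j=(1+\varepsilon)^j$ and $a_j=c_2\varepsilon q(b_j)/b_j$. Let $\phi$ be the product of the $\phi_{a_j,b_j}$ over all $j\ge0$ with $q(b_j)>0$ and $b_j\le AU$. By monotonicity of $q$, its type is at most

$$\sum_ja_j\le(1+\varepsilon)(1+2\varepsilon)J(2AU)+O(1).$$

Moreover, $J(2AU)\le J(\log s)+q(2AU)/(\pi\log s)=r+O(1)$.

For large $v\le U$, put $x_j=b_j/v$ and consider the boundedly many $j$ with $1/A\le x_j\le A$. Summing over these and using (2.2),

$$\sum a_jb_j\Psi(x_j)=(1+o(1))\,c_2\,q(v)\sum(x_{j+1}-x_j)\Psi(x_j)\ge(1+o(1))\,c_2\,q(v)\int_{2/A}^A\Psi .$$

Thus (4.6) gives $|\phi(v)|^2\le Ce^{-(1+\varepsilon)q(v)}$ for such $v$. Since $|\phi|\le1$ and the bound (4.6) is non-increasing in $v$,

$$|\phi(v)|^2m(v)\le C\quad(0\le v\le U),\qquad|\phi(v)|\le C/s\quad(v\ge U).\tag{4.7}$$

For $\zeta\in\mathbb C^d$ we have $|\operatorname{Im}\sqrt{\zeta\cdot\zeta}|\le|\operatorname{Im}\zeta|$. Hence the entire function $\phi(\sqrt{\zeta\cdot\zeta})$ is bounded by $\exp(|\operatorname{Im}\zeta|\sum a_j)$. Fix a smooth probability density $\vartheta$ supported in $B_1$. By the Paley–Wiener theorem, $\phi(|\omega|)\widehat\vartheta(\omega)$ is the transform of a function of integral one supported in $B_{1+\sum a_j}$. For large $s$, the convolution of that function with the indicator of $B=B_{(1+4\varepsilon)r}$ equals $1$ on $\mathcal X$.

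Define $\chi_s$ by removing the high frequencies of this convolution:

$$\widehat\chi_s(\omega)=\widehat{\mathbf 1}_B(\omega)\,\phi(|\omega|)\,\widehat\vartheta(\omega)\,\mathbf 1_{\{|\omega|\le U\}}.$$

By (4.7), the removed part is uniformly at most $C|B|/s$, which gives property 1. Plancherel's identity gives $\|\chi_s\|_2^2\le|B|$ and hence property 2. Finally, $|\widehat\chi_s|^2m\le C|\widehat{\mathbf 1}_B|^2$, and $\int_{|\omega|>\eta}|\widehat{\mathbf 1}_B|^2=o(|B|)$ by scaling. This gives property 3. ∎

### 4.4. The cost of approximating a difference

**Proof of Proposition 5.** *Step 1: upper bound.* Suppose that $f_\rho=g+c$ with $g\in\mathcal G$. Take $\chi=\chi_s$ from Lemma 8 and set

$$F(x,x')=g(x)\chi(x')-\chi(x)g(x').$$

Property 1 gives $s\|F-\widetilde f_\rho\|_\rho^2\to0$.

Fix $\eta\in(0,1)$. Write $g\otimes\chi=F_0+F_1$, where $F_0$ carries the frequencies with $|\omega'|\le\eta<|\omega|$. Then

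$$\|F_0\|_K^2\le\|\chi\|_2^2\,(2\pi)^{-d}\int\frac{|\widehat g(\omega)|^2}{w(\sqrt{|\omega|^2+\eta^2})}\,d\omega .$$

The function $|\widehat g|^2/w(\max\{|\omega|,1\})$ is integrable. By property 3, the frequencies with $|\omega'|>\eta$ therefore contribute $o(V)$, and

$$\|F_1\|_K^2\le o(V)+C\|\chi\|_2^2\int_{|\omega|\le\eta}|\widehat g|^2,$$

with $C$ independent of $\eta$.

The functions $F_0(x,x')$ and $F_0(x',x)$ have disjoint spectra, so $\|F\|_K\le\sqrt2\|F_0\|_K+2\|F_1\|_K$. Let $s\to\infty$, then $\eta\to0$, then $\varepsilon\to0$. Dominated convergence applies because $m(1)<\infty$, and it yields $\limsup D/V\le2\|g\|_w^2$.

*Step 2: a lower bound for every target.* Let $\mathcal M$ be the set of nonzero real measures $\nu$ of total mass zero that have a density in $L^2(\rho_{\mathcal X})$ and satisfy

$$E(\nu):=(2\pi)^{-d}\int|\widehat\nu(\omega)|^2w(|\omega|)\,d\omega<\infty .$$

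We claim that

$$\liminf_{s\to\infty}\frac{D(s)}{V(s)}\ge\frac{2(\int f_\rho\,d\nu)^2}{E(\nu)}\qquad\text{for all }\nu\in\mathcal M.\tag{4.8}$$

We may work along a sequence of $s$ on which $D\le CV$. Let $F\in\mathcal H$ attain $D(s)$, so that $\|F-\widetilde f_\rho\|_\rho^2\le CV/s$. For $|h|,|h'|\le\delta$,

$$\|\Delta_{h,h'}F\|_K^2\le CV,\qquad\int_{B_\delta^2}(\Delta_{h,h'}F)^2\le CV/s .$$

By Lemma 7, $|\Delta_{h,h'}F(u)|\le C\sqrt Ve^{-\sqrt r}$ for $|u|\le(1-\varepsilon/2)r$.

Let $B=B_{(1-\varepsilon)r}$, and take $x,x_0,x_0'\in\mathcal X$ and $x'\in B$. Subdivide the segments $[x_0,x]$ and $[x_0',x']$ into pieces of length at most $\delta$. This writes

$$F(x,x')-F(x,x_0')-F(x_0,x')+F(x_0,x_0')$$

as a sum of $O(r)$ mixed differences of the kind just bounded. It is therefore $o(1)$ uniformly. Integrating against $d\nu(x)\,d\rho_{\mathcal X}(x_0')$ gives, uniformly for $x'\in B$,

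$$\int F(x,x')\,d\nu(x)=\int f_\rho\,d\nu+o(1).$$

The same argument applies to $-F(x',x)$. Hence

$$\ell(F):=\int_B\int\big[F(x,x')-F(x',x)\big]d\nu(x)\,dx'=2|B|\Big(\int f_\rho\,d\nu+o(1)\Big).$$

The squared norm of the functional $\ell$ on $\mathcal H$ is

$$(2\pi)^{-2d}\iint\big|\widehat\nu(\omega)\widehat{\mathbf 1}_B(\omega')-\widehat{\mathbf 1}_B(\omega)\widehat\nu(\omega')\big|^2w(|\xi|)\,d\xi\le2|B|E(\nu)+C\Big(\int|\widehat{\mathbf 1}_B||\widehat\nu|\sqrt w\Big)^2 .$$

Here we used $w(|\xi|)\le\min\{w(|\omega|),w(|\omega'|)\}$. The last term is $o(|B|)$, because $|\widehat\nu|\sqrt w\in L^2$ and the dilates $|B|^{-1/2}|\widehat{\mathbf 1}_B|$ tend weakly to zero in $L^2$. Now $D\ge\|F\|_K^2\ge\ell(F)^2/\|\ell\|^2$, and letting $\varepsilon\to0$ proves (4.8).

*Step 3: the constant.* Let $\mathcal L$ be the real Hilbert space of $h\in L^2(\mathbb R^d,w(|\omega|)d\omega)$ with $h(-\omega)=\overline{h(\omega)}$. We show that $\{\widehat\nu:\nu\in\mathcal M\}$ is dense in $\mathcal L$.

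Put $P(\omega)=(1-e^{-i\delta\omega_1/d})^d$. Monotonicity and integrability of $w$ show that $v^{2d}w(v)$ is bounded near zero, so $P\in\mathcal L$. For nonzero real $\vartheta\in C_c^\infty(B_\delta)$, the product $P\widehat\vartheta$ is the transform of a bounded function of integral zero supported in $B_{2\delta}$. This function defines a measure in $\mathcal M$.

If $h\in\mathcal L$ is orthogonal to all these products, then the Fourier transform of $h\overline Pw$ vanishes near the origin. Lemma 6 gives $h=0$, which proves the density.

If $f_\rho=g+c$, then $\int f_\rho\,d\nu=(2\pi)^{-d}\int\widehat g\,\overline{\widehat\nu}$. Letting $\widehat\nu\to\widehat g/w$ in $\mathcal L$, we get $\liminf D/V\ge2\|g\|_w^2$ from (4.8). Together with Step 1, this proves the first assertion.

Finally, suppose that $w$ is bounded and $\liminf D/V<\infty$. Then $E(\nu)$ is always finite, and it is the squared norm of the functional $g\mapsto\int g\,d\nu$ on the RKHS $\mathcal G$. By (4.8) and the Riesz theorem, some $g\in\mathcal G$ satisfies $\int g\,d\nu=\int f_\rho\,d\nu$ for all $\nu\in\mathcal M$. Thus $f_\rho-g$ is constant, which proves the second assertion. ∎

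### 4.5. Growth of the iterates and learning rates

**Proof of Theorem 2.** By Proposition 4, it suffices to treat $\bar f_T$. Put $s=S_T$ and $\tau_j=s\lambda_j$. Minimizing coordinatewise gives

$$D(s)=\sum_j\frac{\tau_j}{1+\tau_j}\frac{\alpha_j^2}{\lambda_j}.$$

We have $\max\{0,1-\tau_j\}\le p_T(\lambda_j)\le e^{-\tau_j}$. Hence each of the three numbers

$$\frac{\tau_j}{1+\tau_j},\qquad(1-p_T(\lambda_j))^2,\qquad1-p_T(\lambda_j)^2$$

lies both in $[0,2\tau_j]$ and in $[1-2/\tau_j,1]$. Any two of them differ by at most

$$2\min\{\tau_j,1/\tau_j\}\le12\Big(\frac{2\tau_j}{1+2\tau_j}-\frac{\tau_j}{1+\tau_j}\Big).$$

Let $\Sigma_T=\sum_j(1-p_T(\lambda_j)^2)\alpha_j^2/\lambda_j$. By (4.1),

$$\max\Big\{\big|\|\bar f_T\|_K^2-D(s)\big|,\ |\Sigma_T-D(s)|\Big\}\le12\big(D(2s)-D(s)\big).\tag{4.9}$$

In case (a), the right side is $o(V(s))$ by Proposition 5 and $V(2s)\sim V(s)$. This proves (a).

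For (b), suppose that $\|\bar f_T\|_K^2=O(V(S_T))$. Let $N(s)=\sum_{s\lambda_j\ge1}\alpha_j^2/\lambda_j$. Since $N(S_T)\le4\|\bar f_T\|_K^2$ and $S_{T+1}\sim S_T$, we have $N(s)=O(V(s))$. As $V(2s)\le\frac32V(s)$ for large $s$,

$$D(s)\le N(s)+\sum_{i\ge0}2^{-i}N(2^{i+1}s)=O(V(s)).$$

This contradicts Proposition 5. ∎

**Proof of Theorem 3.** Sum the identity $p_t^2-p_{t+1}^2=\gamma_t\lambda(2-\gamma_t\lambda)p_t^2$ over $t$. Since $\sum\gamma_t^2<\infty$,

$$2\sum_{t=2}^{T-1}\gamma_t\|\bar f_t-\widetilde f_\rho\|_\rho^2=\Sigma_T+O(1).$$

Minkowski's inequality and the second estimate of Proposition 4 give, almost surely,

$$\Big(2\sum_{t=2}^{T-1}\gamma_t\|f_t-\widetilde f_\rho\|_\rho^2\Big)^{1/2}=\Sigma_T^{1/2}+O(1).\tag{4.10}$$

In the setting of Theorem 1(b), $\Sigma_T\to\sum_j\alpha_j^2/\lambda_j=\infty$. Since $\sum_{t\ge2}\gamma_tt^{\theta-1}(\log t)^{-2}<\infty$, the first assertion follows.

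In the setting of Theorem 2(a), (4.9) gives $\Sigma_T/V(S_T)\to2\|g\|_w^2$, and (4.10) yields the stated limit. The bound for the last iterate follows from the third estimate of Proposition 4 and $\|\bar f_T\|_K^2=O(V(S_T))$. ∎
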